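# The price of an unknown index in functional relative error regression under quasi-association

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study relative error regression in a functional single-index model whose index must be learned from identically distributed, quasi-associated data. The response is bounded away from zero, the link is bounded and $\alpha$-Hölder with $\alpha\le1$, and the covariances decay like $|i-j|^{-a}$ with $a>1$. The main tool is a Chebyshev inequality for the maximum of $N$ sums of bounded Lipschitz functions, in which $\log^2(2N)$ replaces the factor $N$ of the union bound. It needs only summable covariances, and the exponent 2 cannot be lowered. For a set of indices with bounded coefficients, bounded projections and metric entropy of order $\varepsilon^{-1/s}$, we obtain the excess risk rate $n^{-2\alpha/(2\alpha+\max(1,2/s)+2/a)}$ in probability, without small-ball conditions. For $s\le2$ we construct an index set on which no estimator improves this rate by more than a logarithmic factor. Thus, in the worst case and however large $a$ is, the entropy of the index set enters squared, whereas it enters linearly for independent data.

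**Keywords:** functional single-index model; relative error regression; quasi-association; maximal inequality; minimax rate

**Mathematics Subject Classification:** 62G08, 62R10, 62C20, 60E15

## 1. Introduction

The functional single-index model of Ferraty et al. [2] predicts a response $W$ from a curve $Z$ through one projection $\langle\theta,Z\rangle$. Smoothing then becomes one-dimensional, but this helps only if $\theta$ can be learned. For independent data, cross-validated choice of $\theta$ was analysed in [3, 4], and polynomial rates with an estimated index were obtained in [5].

For curves recorded over time, quasi-association [6, 7] is a convenient dependence condition. It is expressed through covariances, and it covers associated, negatively associated and Gaussian sequences [8]. Under this condition, kernel methods have been studied for single-index regression [9] and for the relative error criterion of [10, 11]; see [12].

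Alshahrani and Bouabsa [1] combine these ingredients with nearest-neighbor smoothing. Their theory treats a given index and exponentially decaying covariances. Their numerical work selects the index from a sieve whose size is exponential in the number of basis functions, and finds that the choice strongly affects the forecasts. We ask what this selection costs.

The question calls for a bound on the maximum of exponentially many dependent sums. The exponential inequalities of [13, 14] require the dependence to decay at least at a stretched exponential rate. Under polynomial decay, moment bounds and the union bound allow only polynomially many candidates. Bounds for $\beta$-mixing data [15, 16] rest on a coupling that quasi-association does not provide. Hill [17] obtains logarithmic dependence on the dimension through Gaussian approximation, which he verifies under geometric mixing and physical dependence. We know of no earlier bound that is logarithmic in the number of functions under quasi-association with summable covariances.

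We prove three results for identically distributed, quasi-associated data.

1. For bounded Lipschitz functions, Chebyshev's inequality extends from one sum to the maximum of $N$ sums at the cost of a factor $\log^2(2N)$ (Theorem 3.1). No lower power of the logarithm suffices.

2. Suppose that $W\ge1$, the link is bounded and $\alpha$-Hölder, and the covariances decay with exponent $a>1$. Then choosing among $N$ indices with bounded coefficients and projections adds at most a term of order
$$\big(\log^2(2N)/n\big)^{\alpha a/(\alpha a+1)}$$
to the excess risk bound (Corollary 3.3). Polynomial rates follow for infinite-dimensional index sets such as Sobolev ellipsoids.

3. If $C\log n\le\log N\le\sqrt n$, this term is necessary for some sets of $N$ indices, up to a logarithmic factor, for every $\alpha\in(0,1]$ and $a>1$ (Theorem 3.4). The corresponding term for independent data is $\log N/n$.

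The proof of the first result uses the fact that quasi-association applies to interlaced sets of times. We split the sample at random. If some sum is much too large, the two halves can agree on which one it is, by a Lipschitz rule. Such agreement is a covariance between the halves, and so it must be rare.

Random splitting was used for interlaced mixing by Bradley [18] and by Bryc and Smoleński [19]. Reaching agreement through shared noise is the correlated sampling device of the theory of replicable algorithms, where a quadratic cost also appears for independent data [20].

Section 2 describes the model and the estimator, and Section 3 contains the main results. Section 4 collects the tools, Section 5 gives the proofs, and Section 6 discusses what remains open.

## 2. Model and estimator

Let $H$ be an infinite-dimensional separable real Hilbert space with orthonormal basis $(e_p)_{p\ge1}$. We observe square-integrable pairs $(Z_i,W_i)\in H\times\mathbb R$, $1\le i\le n$, each distributed as $(Z,W)$. Put $Z_i^0=W_i$ and $Z_i^p=\langle Z_i,e_p\rangle$.

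### 2.1. Quasi-association

**Definition 2.1.** The sequence $(Z_i,W_i)$ is *quasi-associated* if, for every $p\ge1$, the vectors $X_i=(Z_i^0,\dots,Z_i^p)$ satisfy
$$|\operatorname{Cov}(F(X_I),F'(X_J))|\le \operatorname{Lip}(F)\operatorname{Lip}(F')\sum_{i\in I}\sum_{j\in J}\sum_{k,l=0}^p|\operatorname{Cov}(Z_i^k,Z_j^l)|$$
for all disjoint finite sets $I,J$ and all bounded functions $F,F'$ that are Lipschitz for the $\ell^1$ norm.

As in [1], set $\lambda_{i,j}=\sum_{k,l\ge0}|\operatorname{Cov}(Z_i^k,Z_j^l)|$.

### 2.2. Single-index model and semi metric

The relative risk $\mathbb E(1-f(Z)/W)^2$ is minimized by
$$r(z)=\frac{\mathbb E(W^{-1}\mid Z=z)}{\mathbb E(W^{-2}\mid Z=z)}.$$
Expanding the square shows that the excess risk of $f$ is
$$\mathcal E(f)=\mathbb E\,\frac{(f(Z)-r(Z))^2}{W^2}.\tag{2.1}$$
For an estimator $\hat r$, the expectation in $\mathcal E(\hat r)$ is over a new, independent pair.

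The single-index model is $r(z)=g(\langle\theta,z\rangle)$. We impose it on $r$, which is the target of the estimators in [1] and in general differs from the conditional mean. We do not need $\theta$ to be identifiable. When $Z$ takes values in a set $\mathcal Z$, we compare indices by the semi metric
$$d(\theta,\theta')=\sup_{z\in\mathcal Z}|\langle\theta-\theta',z\rangle|.$$

### 2.3. Relative error regression estimator

Fix $b\ge2$. For an integer $K\ge1$ and $L\ge1$, let $\mathcal L_{K,L}$ be the set of $L$-Lipschitz functions $g:\mathbb R\to[0,b]$ that are affine on each interval $[j/K,(j+1)/K]$ and constant on $(-\infty,-1]$ and on $[1,\infty)$. Given a finite set $\Theta_n\subset H$, put
$$\mathcal M=\{g(\langle\theta,\cdot\rangle):\theta\in\Theta_n,\ g\in\mathcal L_{K,L}\}.$$
Our estimator is any measurable choice of
$$\hat r\in\arg\min_{f\in\mathcal M}\sum_{i=1}^n\Big(1-\frac{f(Z_i)}{W_i}\Big)^2.\tag{2.2}$$

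## 3. Assumptions and main results

### 3.1. A maximal inequality

The first result is stated in a general setting.

**(Q)** The variables $\xi_1,\dots,\xi_m$ take values in a separable metric space $E$ and have a common law $P$. There are symmetric weights $\lambda_{i,j}\ge0$, with $\max_i\sum_{j\ne i}\lambda_{i,j}\le\Lambda$, such that
$$|\operatorname{Cov}(F(\xi_I),F'(\xi_J))|\le\operatorname{Lip}(F)\operatorname{Lip}(F')\sum_{i\in I}\sum_{j\in J}\lambda_{i,j}$$
for all disjoint $I,J$ and all bounded $F,F'$ that are Lipschitz for the sum metric.

Write $Pf=\int f\,dP$, $S_I(f)=\sum_{i\in I}(f(\xi_i)-Pf)$ and $S=S_{\{1,\dots,m\}}$.

**Theorem 3.1.** *Assume (Q). Let $\mathcal F=\mathcal F_1\cup\dots\cup\mathcal F_N$ consist of functions with $|f|\le1$, $\operatorname{Lip}(f)\le L$ and $Pf^2\le\sigma^2$. Suppose that, for each $k$, the set $\{f,f^2:f\in\mathcal F_k\}$ spans a space of dimension at most $D$, where $D\ge1$. Put $B=D+\log^2(2N)$. There is an absolute constant $C$ such that*
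$$\mathbb P\Big(\sup_{f\in\mathcal F}|S(f)|>y\Big)\le C\,\frac{m(\sigma^2+L^2\Lambda)B}{y^2}\qquad\text{for all }y\ge CB.\tag{3.1}$$
*In particular, if $f_1,\dots,f_N$ are $L$-Lipschitz and bounded by 1 in absolute value, then*
$$\mathbb P\Big(\max_{k\le N}|S(f_k)|>y\Big)\le C\,\frac{m(1+L^2\Lambda)\log^2(2N)}{y^2}\qquad\text{for all }y>0.\tag{3.2}$$

The order of the observations plays no role, so the theorem also applies to random fields.

### 3.2. An oracle inequality

**(A1)** The sequence $(Z_i,W_i)$ is identically distributed and quasi-associated.

**(A2)** $W\ge1$ almost surely.

**(A3)** The set $\Theta_n$ has $N$ elements, and $|\langle\theta,e_p\rangle|\le1$ for all $\theta\in\Theta_n$ and all $p$.

Put $\mathcal E^*=\min_{f\in\mathcal M}\mathcal E(f)$. For $1\le q\le n$, let
$$\Lambda_q=\max_{i\le n}\ \sum_{j\le n,\ j\ne i,\ j\equiv i\ (\mathrm{mod}\ q)}\lambda_{i,j}.$$

**Theorem 3.2.** *Assume (A1)–(A3). There is a constant $C$, depending only on $b$, such that for every $q\in\{1,\dots,n\}$ and every positive $t\ge2\mathcal E^*+L^2\Lambda_q$,*
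$$\mathbb P(\mathcal E(\hat r)>t)\le C\,\frac{q\,(K+\log^2(2N))}{nt}.\tag{3.3}$$

### 3.3. Commentary on hypotheses (A1)–(A3)

The relative loss is scale invariant, so any positive lower bound on $W$ reduces to (A2). Condition (A3) is dual to the $\ell^1$ norm in Definition 2.1. It holds on the unit ball of $H$, and for sieves with coefficients in $\{-1,0,1\}$ such as (6.5) of [1], provided the basis is fixed.

Theorem 3.2 assumes no small-ball or joint concentration condition, and the single-index model need not hold. The spacing $q$ appears only in the analysis.

### 3.4. Rates and their optimality

Let $\mathcal Z$ and $\Theta$ be known subsets of $H$ such that $|\langle\theta,e_p\rangle|\le1$ and $|\langle\theta,z\rangle|\le1$ for all $\theta\in\Theta$, $z\in\mathcal Z$ and $p\ge1$.

**(H1)** $\lambda_{i,j}\le A|i-j|^{-a}$ for $i\ne j$, where $A>0$ and $a>1$.

**(H2)** $Z\in\mathcal Z$ almost surely, and $r=g(\langle\theta,\cdot\rangle)$ with $\theta\in\Theta$. The link $g$ takes values in $[0,b]$ and satisfies $|g(u)-g(u')|\le|u-u'|^\alpha$, where $\alpha\in(0,1]$.

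**(H3)** There are $A',s>0$ such that, for $0<\varepsilon\le1$, the set $\Theta$ contains an $\varepsilon$-net for $d$ with at most $\exp(A'\varepsilon^{-1/s})$ elements.

**Corollary 3.3.** *Assume (A1), (A2), (H1) and (H2), and define $\psi_n$ in one of the following two cases.*

*(i) If $\Theta$ has $N$ elements and $\log^2(2N)\le n$, let*
$$\psi_n=n^{-2\alpha/(2\alpha+1+2/a)}+\big(\log^2(2N)/n\big)^{\alpha a/(\alpha a+1)}.$$

*(ii) If (H3) holds, let*
$$\psi_n=n^{-2\alpha/(2\alpha+\max(1,2/s)+2/a)}.$$

*Then, with $K$, $L$ and $\Theta_n$ chosen as in the proof,*
$$\mathbb P(\mathcal E(\hat r)>x\psi_n)\le C/x\quad(x>0),\qquad \mathbb E\,\mathcal E(\hat r)\le C\psi_n\log(en).$$
*The constant $C$ depends only on $b$ and the constants in the hypotheses.*

**Theorem 3.4.** *Fix $\alpha\in(0,1]$, $a>1$ and $A>0$. Below, the infimum is over all estimators. The supremum is over strictly stationary sequences with $W\in\{1,2\}$ that satisfy (A1), (H1) and (H2).*

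*(i) There are $c,C>0$ such that, for all large $n$ and all $N$ with $C\log n\le\log N\le\sqrt n$, some subset $\mathcal Z$ of the unit ball and some $\Theta$ with $N$ elements give*
$$\inf_{\tilde r}\sup\ \mathbb P\bigg(\mathcal E(\tilde r)\ge c\Big(\frac{\log^2N}{n\log n}\Big)^{\alpha a/(\alpha a+1)}\bigg)\ge\frac12.$$

*(ii) For each $s>0$ there are $c>0$ and one pair $(\mathcal Z,\Theta)$ satisfying (H3), with $\mathcal Z$ in the unit ball, such that for all large $n$*
$$\inf_{\tilde r}\sup\ \mathbb P\Big(\mathcal E(\tilde r)\ge c\,(n\log n)^{-\alpha/(\alpha+1/s+1/a)}\Big)\ge\frac12.$$

For $s\le2$, parts (ii) of Corollary 3.3 and Theorem 3.4 have the same exponent. The worst-case minimax exponent under (H3) is therefore $\alpha/(\alpha+1/s+1/a)$.

**Corollary 3.5.** *For any $a>1$, the exponent 2 of the logarithm in (3.2) cannot be lowered, even among strictly stationary sequences with $\lambda_{i,j}\le|i-j|^{-a}$.*

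### 3.5. Commentary on hypotheses (H1)–(H3)

Hypothesis (H1) weakens the exponential decay assumed in [1]. Hypothesis (H3) holds when one of $\mathcal Z$ and $\Theta$ is the unit ball and the other is the ellipsoid $\{x:\sum_pp^{2s}\langle x,e_p\rangle^2\le1\}$; see [21]. Smoothness of either the index or the curves is thus enough.

For independent data, Bernstein's inequality and a union bound give the exponent $2\alpha/(2\alpha+\max(1,1/s))$. When $s<2$, this exceeds $\alpha/(\alpha+1/s)$, the limit of our exponent as $a\to\infty$. The loss therefore persists under arbitrarily fast polynomial decay.

## 4. Technical tools

We use two published results.

**(T1)** *Talagrand's inequality* [22, Corollary 4.10 and Proposition 1.8]. If $T$ is convex and 1-Lipschitz on $[0,1]^m$ for the Euclidean norm, and $X$ is uniform on $\{0,1\}^m$, then $\mathbb P(|T(X)-\mathbb ET(X)|>x)\le Ce^{-x^2/C}$ with an absolute constant $C$.

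**(T2)** *Tensorization* [23]. Let $\varrho(X,Y)$ be the maximal correlation, that is, the smallest $\varrho$ such that $\operatorname{Var}\mathbb E(F(Y)\mid X)\le\varrho^2\operatorname{Var}F(Y)$ for all $F$. If the pairs $(X_k,Y_k)$ are independent, then $\varrho((X_k)_k,(Y_k)_k)=\max_k\varrho(X_k,Y_k)$.

The first lemma is the central step of the upper bounds.

**Lemma 4.1.** *Assume (Q). Let $\mathcal G_1,\dots,\mathcal G_N$ be classes of functions with $|f|\le1$, $\operatorname{Lip}(f)\le L$ and $Pf^2\le\sigma^2$, each spanning a space of dimension at most $D$. Put $v=\sigma^2+L^2\Lambda$ and*
$$S^*=\sup_f|S(f)|,\qquad V^*=\sup_f\sum_{i=1}^m(f(\xi_i)-Pf)^2,$$
*where $f$ ranges over the union of the classes. With $B$ as in Theorem 3.1, there is an absolute constant $C_1$ such that*
$$\mathbb P\big(S^*>C_1u\sqrt B,\ V^*\le u^2\big)\le C_1\,mv/u^2\qquad\text{for all }u>0.\tag{4.1}$$

The next lemma is the usual covariance form of the Efron–Stein inequality.

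**Lemma 4.2.** *Let $F,F'$ be square-integrable functions of independent variables $(\omega_t)_{t\in\mathbb Z}$, and let $\mathbb E_t$ denote integration over $\omega_t$. Then*
$$|\operatorname{Cov}(F,F')|\le\sum_t\|F-\mathbb E_tF\|_2\,\|F'-\mathbb E_tF'\|_2.$$

For the lower bounds, attach to each word $y\in\{0,1\}^N$ its own basis vector $e_y$, distinct from $e_1,e_2,e_3$. Define
$$\theta_k=\sum_yy^ke_y,\qquad\Theta(N)=\{\theta_1,\dots,\theta_N\},$$
$$\mathcal Z(N,\eta)=\big\{x\pm\eta e_y:\ x\in\operatorname{span}(e_1,e_2,e_3),\ \|x\|\le\tfrac12,\ y\in\{0,1\}^N\big\}.$$

**Lemma 4.3.** *Given $\alpha\in(0,1]$, $a>1$ and $A>0$, there are $c_0\in(0,1/2)$ and $n_0$ with the following property. Let $n\ge n_0$, $0<\eta\le c_0$ and*
$$4\sqrt{\frac{\log n}n}\le\eta^{\alpha+1/a}\le\frac{c_0\log N}{\sqrt{n\log n}}.\tag{4.2}$$
*Then there are strictly stationary laws $Q_1,\dots,Q_N$, with $W\in\{1,2\}$, that satisfy (A1), (H1) and (H2) for $\mathcal Z(N,\eta)$ and $\Theta(N)$. They share a link with values in $[1,2]$, the index under $Q_k$ is $\theta_k$, and every estimator satisfies*
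$$\max_kQ_k\big(\mathcal E(\tilde r)\ge2^{-17}\eta^{2\alpha}\big)\ge1/2.$$

## 5. Proofs

The letter $C$ denotes a constant that may change from line to line.

### Proof of Theorem 3.1

Apply Lemma 4.1 to $\mathcal G_k=\{f,f^2:f\in\mathcal F_k\}$. These functions are $2L$-Lipschitz and have second moments at most $\sigma^2$.

For $f\in\mathcal F$, the function $f^2$ belongs to one of the classes, so $\sum_if(\xi_i)^2\le m\sigma^2+S^*$. Since $f^4\le f^2$, it follows that
$$V^*\le4m\sigma^2+2S^*.$$

If $y^2<8C_1^2Bm\sigma^2$, then (3.1) is trivial for $C$ large. Otherwise, let $y\ge8C_1^2B$ and $u=y/(C_1\sqrt B)$. On the event $\{y<S^*\le2y\}$ we have $V^*\le4m\sigma^2+4y\le u^2$. Hence (4.1) gives
$$\mathbb P(y<S^*\le2y)\le Cm(\sigma^2+L^2\Lambda)B/y^2.$$
Summing this bound over $y,2y,4y,\dots$ proves (3.1).

For (3.2), take $\mathcal F_k=\{f_k\}$, $D=2$ and $\sigma=1$. Only the range $y<CB$ remains. There the probability vanishes if $y\ge2m$, and otherwise $mB/y^2\ge1/(2C)$, which makes the bound trivial. □

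### Proof of Lemma 4.1

For $I\subset\{1,\dots,m\}$, put
$$t_k(I)=u^{-1}\sup_{f\in\mathcal G_k}|S_I(f)|,\qquad t(I)=(t_k(I))_{k\le N}.$$
The map $\xi_I\mapsto t(I)$ is $(L/u)$-Lipschitz when $\mathbb R^N$ carries the sup norm.

*Step 1: One class.* By (Q), $\operatorname{Var}S_I(f)\le mv$. As $f$ ranges over $\mathcal G_k$, the variables $S_I(f)$ lie in a subspace of $L^2(\mathbb P)$ of dimension at most $D$. Let $(\zeta_l)$ be an orthonormal basis of this subspace.

By linearity in $f$ and the Cauchy–Schwarz inequality, $\sup_fS_I(f)^2\le mv\sum_l\zeta_l^2$ almost surely. Markov's inequality gives
$$\mathbb P\big(t_k(I)>\sqrt D\big)\le mv/u^2.\tag{5.1}$$

*Step 2: The halves rarely agree.* Let $\Gamma_1,\dots,\Gamma_N$ be independent standard Gumbel variables, independent of the sample. Recall that, for real numbers $c_l$,
$$\mathbb P\Big(\Gamma_k+c_k\ge\max_{l\ne k}(\Gamma_l+c_l)\Big)=\frac{e^{c_k}}{\sum_le^{c_l}}.\tag{5.2}$$
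For $t\in\mathbb R^N$, define
$$\varphi_k(t)=\Big[\min\Big\{1,\ t_k-\sqrt D,\ t_k+\Gamma_k-\max_{l\ne k}(t_l+\Gamma_l)\Big\}\Big]_+,$$
where an empty maximum is $-\infty$.

Fix $\Gamma$. Each $\varphi_k$ is 2-Lipschitz for the sup norm, and at each point at most one of them is nonzero. For any signs $\epsilon_k$, the function $\sum_k\epsilon_k\varphi_k$ is therefore bounded by 1 and 4-Lipschitz.

Fix also $I$, and let $J$ be its complement. Apply (Q) to this function evaluated at $t(I)$ and at $t(J)$, and average over independent uniform signs. The cross terms disappear, leaving
$$\sum_k\operatorname{Cov}\big(\varphi_k(t(I)),\varphi_k(t(J))\big)\le16L^2m\Lambda/u^2.$$
Since $\sum_k\varphi_k\le1$, (5.1) gives
$$\sum_k\mathbb E\varphi_k(t(I))\,\mathbb E\varphi_k(t(J))\le\max_k\mathbb E\varphi_k(t(J))\le mv/u^2.$$
Put $\mathcal A=\sum_k\varphi_k(t(I))\varphi_k(t(J))$. We have shown that, for every $I$ and $\Gamma$,
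$$\mathbb E\,\mathcal A\le17mv/u^2.\tag{5.3}$$

*Step 3: A large maximum forces agreement.* Now fix a sample in the event in (4.1), and choose $I$ uniformly at random, independently of $\Gamma$. Let $\bar t_k$ be the mean of $t_k(I)$ over $I$. Since $S=S_I+S_J$,
$$\max_k\bar t_k\ge\frac{S^*}{2u}>\frac{C_1\sqrt B}2.$$

As a function of the indicator vector of $I$, the quantity $t_k(I)$ extends to a convex function on $[0,1]^m$. This function is 1-Lipschitz because $V^*\le u^2$. By (T1), the deviations
$$\delta_k=\max\{|t_k(I)-\bar t_k|,\ |t_k(J)-\bar t_k|\}$$
satisfy $\mathbb E_Ie^{\delta_k}\le C_0$ for an absolute constant $C_0$.

Let $\pi_k=e^{\bar t_k}/\sum_le^{\bar t_l}$ and $Y=\sum_k\pi_ke^{\delta_k}$. With probability at least $1/2$ over $I$, we have $Y\le2C_0$. For such an $I$, consider
$$\mathcal K=\Big\{k:\ e^{\delta_k}\le8C_0,\ \ \bar t_k\ge\max_l\bar t_l-\log(4N)\Big\}.$$
Each of the two conditions excludes $\pi$-mass at most $1/4$, so $\pi(\mathcal K)\ge1/2$. If $C_1$ is large enough, every $k\in\mathcal K$ satisfies
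$$\min\{t_k(I),t_k(J)\}\ge C_1\sqrt B/2-\log(32C_0N)\ge\sqrt D+1.$$
For such $k$, both $\varphi_k(t(I))$ and $\varphi_k(t(J))$ equal 1 whenever
$$\Gamma_k+\bar t_k-\delta_k-1\ge\max_{l\ne k}(\Gamma_l+\bar t_l+\delta_l).$$
By (5.2), this has probability at least $\pi_ke^{-\delta_k-1}/Y\ge\pi_k/(16eC_0^2)$.

Summing over $\mathcal K$ and averaging over $I$, we find that the mean of $\mathcal A$ over $(I,\Gamma)$ is at least $1/(64eC_0^2)$ for every sample in the event in (4.1). Comparison with (5.3), by Fubini's theorem, proves (4.1). □

### Proof of Theorem 3.2

*Step 1: Reduction to (Q).* Let $\xi_i=((\langle\theta,Z_i\rangle)_{\theta\in\Theta_n},W_i)$. Equip $\mathbb R^N\times[1,\infty)$ with the metric $\|u-u'\|_\infty+|w-w'|$.

If $Z_i$ is truncated to its first $p$ coordinates, then (A3) makes $\xi_i$ a 1-Lipschitz function of $(Z_i^0,\dots,Z_i^p)$. Apply Definition 2.1 and let $p\to\infty$. This shows that each residue class modulo $q$ satisfies (Q) with $\Lambda=\Lambda_q$. Each class has at most $2n/q$ elements.

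*Step 2: The loss class.* Let $\bar f\in\mathcal M$ attain $\mathcal E^*$. Put $\ell_f=(1-f(z)/w)^2$ and $h_f=(\ell_f-\ell_{\bar f})/(2b^2)$, regarded as functions of $\xi$.

Since $|\ell_f-\ell_{\bar f}|\le2b|f-\bar f|/w$, we have $|h_f|\le1$. By (2.1) and the triangle inequality, $Ph_f^2\le4\mathcal E(f)$. Differentiating the loss gives $\operatorname{Lip}(h_f)\le2L$.

Fix $\theta$. On each of the $2K+2$ intervals on which the links are affine, $h_f$ and $h_f^2$ are polynomials of degree at most 8 in $\langle\theta,z\rangle$, $1/w$ and $\ell_{\bar f}$. Thus Theorem 3.1 applies to $\{h_f:\mathcal E(f)\le2t\}$, split according to $\theta$, with $D\le CK$ and $\sigma^2=8t$.

Let $U_c$ be the supremum in (3.1) computed on the residue class $c$. Because $L^2\Lambda_q\le t$, integration of (3.1) yields
$$\mathbb E(U_c-y)_+\le\frac{CntB}{qy}\qquad\text{for }y\ge CB.\tag{5.4}$$

*Step 3: Peeling.* Take $y=nt/(8b^2q)$. If $y<CB$, then (3.3) is trivial for a large constant, so assume $y\ge CB$.

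On the event $\{t<\mathcal E(\hat r)\le2t\}$ we have
$$\sum_ih_{\hat r}(\xi_i)\le0,\qquad Ph_{\hat r}=\frac{\mathcal E(\hat r)-\mathcal E^*}{2b^2}\ge\frac t{4b^2}.$$
Hence $\sum_cU_c\ge2qy$, and so $\sum_c(U_c-y)_+\ge qy$. By (5.4) and Markov's inequality, the event has probability at most $CqB/(nt)$. Summing over $t,2t,4t,\dots$ proves (3.3). □

### Proof of Corollary 3.3

In case (i), take $\Theta_n=\Theta$ and
$$K=\Big\lfloor\min\Big\{n^{1/(2\alpha+1+2/a)},\ \big(n/\log^2(2N)\big)^{1/(2\alpha+2/a)}\Big\}\Big\rfloor.$$
In case (ii), take $K=\lfloor n^{1/(2\alpha+\max(1,2/s)+2/a)}\rfloor$, and let $\Theta_n$ be the $(1/K)$-net given by (H3). In both cases take $L=K^{1-\alpha}$ and $q=\lceil K^{2/a}\rceil\le n$.

The linear interpolant of $g$ at the points $j/K\in[-1,1]$, extended by constants, belongs to $\mathcal L_{K,L}$. It is within $K^{-\alpha}$ of $g$ on $[-1,1]$. Replacing $\theta$ by a nearest element of $\Theta_n$ adds an error of at most $K^{-\alpha}$. Hence $\mathcal E^*\le4K^{-2\alpha}$.

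By (H1), $L^2\Lambda_q\le CL^2q^{-a}\le CK^{-2\alpha}$. The choice of $K$ ensures that
$$q\big(K+\log^2(2|\Theta_n|)\big)/n\le CK^{-2\alpha}\le C\psi_n.$$
The tail bound now follows from (3.3). Integrating it, with $\mathcal E(\hat r)\le b^2$ and $\psi_n\ge1/n$, gives the bound on the mean. □

### Proof of Lemma 4.2

The martingale differences of $F$ are
$$\mathbb E(F\mid\omega_l,\,l\le t)-\mathbb E(F\mid\omega_l,\,l<t)=\mathbb E(F-\mathbb E_tF\mid\omega_l,\,l\le t).$$
They are orthogonal and, by the zero–one law, sum to $F-\mathbb EF$ in $L^2$. The same holds for $F'$. Apply the Cauchy–Schwarz and Jensen inequalities term by term. □

### Proof of Lemma 4.3

The construction uses $N$ binary coordinates, one of which has a permanent bias. Each of the others can acquire the same bias temporarily. This happens often enough to hide the true coordinate, yet creates almost no covariance.

*Step 1: Parameters.* Put
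$$q=\big\lfloor(c_0/\eta)^{2/a}\big\rfloor,\quad\Delta=\sqrt{\frac{q\log n}n},\quad M=\Big\lfloor\frac{\eta^\alpha}{4\Delta}\Big\rfloor,\quad\delta=M\Delta,\quad\gamma=n^{-a-9}.$$
The left inequality in (4.2) gives $\Delta\le\eta^\alpha/4$. Consequently,
$$1\le M\le n,\qquad\eta^\alpha/8\le\delta\le\eta^\alpha/4,\qquad n/q\ge16\log n.$$
The right inequality in (4.2) gives $M\log n\le c_0^{1-1/a}\log N$. For $c_0$ small and $n\ge8$, it follows that
$$8\gamma^{-M}\le N.\tag{5.5}$$

*Step 2: Construction.* All of the following variables, indexed by $t\in\mathbb Z$ and $k\le N$, are independent:

- $\beta_t^k$ equals $j\Delta$ with probability $\pi_j$ proportional to $\gamma^j$, for $0\le j\le M$;
- $U_t^k$ is uniform on $[0,1]$, and $R_t$ is Bernoulli with mean $1/q$;
- $W_t$, $\epsilon_t$ and $T_t$ are uniform on $\{1,2\}$, $\{-1,1\}$ and $\{1,2,3\}$ respectively.

Let $\kappa=\frac12(1-\mathbb E\beta_0^1)^{-2n}$. Since $\mathbb E\beta_0^1\le2\gamma\Delta$, for large $n$ we have $1\le2\kappa\le(1-\delta/4)^{-1}$. In particular $\kappa\le2/3$, and $p_*=\kappa(1-\delta)$ satisfies
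$$\delta/2\le1-2p_*\le\delta.$$

Under a reference law $Q_0$, set
$$p_t^k=\kappa\prod_{l=t-2n+1}^t(1-\beta_l^k),\qquad x_t^k=\mathbf 1\{U_t^k\le p_t^k\}.$$
Each $x_t^k$ is then a fair bit. Under $Q_k$, replace $p_t^k$ by $p_*$ for this one value of $k$ and all $t$.

Let $\tau(i)=\max\{t\le i:R_t=1\}$ and $X_i=x_{\tau(i)}\in\{0,1\}^N$. Let $y_i=X_i$ if $W_i=2$, and let $y_i$ be the bitwise complement of $X_i$ if $W_i=1$. Finally, put
$$Z_i=V_i+\eta\epsilon_ie_{y_i},\qquad V_i=c_1\sum_{l\ge0}(1+l)^{-a}\Big(e_{T_{i-l}}-\frac{e_1+e_2+e_3}3\Big).$$
Here $c_1>0$ depends only on $a$ and $A$, and is small enough that $\|V_i\|\le1/2$. The sequence $(Z_i,W_i)$ is strictly stationary, and $Z_i\in\mathcal Z(N,\eta)$.

*Step 3: The regression function.* Under every $Q_k$, the word $y_i$ is uniform, so the law $P_Z$ of $Z_i$ does not depend on $k$. Moreover, $Q_k(W_i=2\mid Z_i)$ equals $p_*$ if $y_i^k=1$, and $1-p_*$ otherwise.

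When this conditional probability is $p$, the value of $r$ is $\Phi(p)=(1-p/2)/(1-3p/4)$. On $[0,1]$ we have $1\le\Phi\le2$ and $1/4\le\Phi'\le4$. Thus
$$\bar\delta=\Phi(1-p_*)-\Phi(p_*)\in[\delta/8,\,4\delta].$$
Since $|\langle\theta_k,Z_i\rangle|=\eta y_i^k$, the regression function under $Q_k$ is $r_k=g(\langle\theta_k,\cdot\rangle)$, where
$$g(u)=\Phi(1-p_*)-\bar\delta\min(1,|u|/\eta).$$
This link satisfies (H2) because $\bar\delta\le\eta^\alpha$.

*Step 4: Dependence of $(X_i)$.* Work under any $Q_k$. Let $F=F(X_I)$ and $F'=F'(X_J)$, where $I,J$ are disjoint and finite. Suppose that each function changes by at most 1 when one word $X_i$ is replaced by any other. We claim that
$$|\operatorname{Cov}(F,F')|\le C_a\,q^a\sum_{i\in I}\sum_{j\in J}|i-j|^{-a},\tag{5.6}$$
where $C_a$ depends only on $a$. We use the decomposition
$$\operatorname{Cov}(F,F')=\mathbb E\operatorname{Cov}(F,F'\mid\beta)+\operatorname{Cov}(\hat F,\hat F'),$$
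where $\hat F=\mathbb E(F\mid\beta)$ and $\hat F'=\mathbb E(F'\mid\beta)$.

For the first term, fix $\beta$ and apply Lemma 4.2 with $\omega_t=(R_t,U_t)$. Resampling $\omega_t$ can change $X_i$ only if $t\le i$, the variables $R_{t+1},\dots,R_i$ vanish, and one of the two copies of $R_t$ equals 1. This has probability at most $(2/q)e^{-(i-t)/q}$. By Minkowski's inequality,
$$\|F-\mathbb E_tF\|_2\le\sqrt{2/q}\sum_{i\in I,\,i\ge t}e^{-(i-t)/(2q)}.$$
Summation over $t$ gives
$$|\operatorname{Cov}(F,F'\mid\beta)|\le4\sum_{i\in I}\sum_{j\in J}e^{-|i-j|/(2q)}.\tag{5.7}$$

For the second term, apply Lemma 4.2 with $\omega_t=\beta_t$. Fix $t$. Let $\mathcal S$ be the $\sigma$-field generated by $R$, by the $\beta_l$ with $l\ne t$, and by the $U_l$ with $l\notin[t,t+2n)$. It is independent of $\beta_t$. Hence $\hat F-\mathbb E_t\hat F$ is the conditional expectation given $\beta$ of $\mathbb E(F\mid\mathcal S,\beta_t)-\mathbb E(F\mid\mathcal S)$.

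Given $\mathcal S$, the variable $F$ is a function of the array
$$O=(x_l:\ t\le l<t+2n,\ R_l=1).$$
Its oscillation is at most $n_t=\#\{i\in I:t\le\tau(i)<t+2n\}$. Let $\varrho$ be the maximal correlation of $\beta_t$ and $O$ given $\mathcal S$. Then
$$\|\hat F-\mathbb E_t\hat F\|_2^2\le\mathbb E(\varrho^2n_t^2).\tag{5.8}$$

Given $\mathcal S$, the $N$ coordinates of $(\beta_t,O)$ are independent. By (T2), it suffices to bound the maximal correlation for one coordinate. The permanently biased coordinate contributes zero.

Let $\nu$ be the number of words in $O$. In any other coordinate, given that the bias at time $t$ equals $j\Delta$, the $\nu$ bits are independent. Their means are $c_l(1-j\Delta)$, where $0<c_l\le2/3$ and $c_l$ is $\mathcal S$-measurable. Call their joint law $P_j$, and put $\bar P=\sum_j\pi_jP_j$.

For a single bit, the $\chi^2$ divergence of level $j$ from level $j-1$ is at most $4c_l\Delta^2\le3\Delta^2$. Hence $\sum_xP_j(x)^2/P_{j-1}(x)\le(1+3\Delta^2)^\nu$.

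A squared maximal correlation is at most the sum of the squared nontrivial singular values of the conditional expectation operator. Using $\bar P\ge\pi_0P_0$ for $j=0$, and $\bar P\ge\pi_{j-1}P_{j-1}$ for $j\ge1$, we obtain
$$\varrho^2\le\sum_{j=0}^M\sum_x\frac{\pi_jP_j(x)^2}{\bar P(x)}-1\le M\gamma(1+3\Delta^2)^\nu.\tag{5.9}$$

The count $\nu$ is binomial with parameters $2n$ and $1/q$, and $\Delta\le1/4$. Therefore
$$\mathbb E(1+3\Delta^2)^{2\nu}\le\exp(14n\Delta^2/q)=n^{14}.$$
Since $q\le n$, we also have $\mathbb P(t\le\tau(i)<t+2n)\le e^{2-(i-t)/n}$ for $i\ge t$, and this probability vanishes for $i<t$. Combining (5.8) and (5.9) with the Cauchy–Schwarz and Minkowski inequalities gives
$$\|\hat F-\mathbb E_t\hat F\|_2\le(M\gamma n^7)^{1/2}\|n_t\|_4\le(eM\gamma n^7)^{1/2}\sum_{i\in I,\,i\ge t}e^{-(i-t)/(4n)}.$$
As $M\gamma n^8\le n^{-a}$, summation over $t$ yields
$$|\operatorname{Cov}(\hat F,\hat F')|\le4e\,n^{-a}\sum_{i\in I}\sum_{j\in J}e^{-|i-j|/(4n)}.$$
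Together with (5.7), this proves (5.6).

*Step 5: Quasi-association.* Put $Y_i=(\eta\epsilon_ie_{y_i},W_i)$. The $Y_i$ are independent given $(X_i)$. For fixed $(\epsilon_i,W_i)$, changing $X_i$ moves $Y_i$ by at most $2\eta$ in $\ell^1$. Since $\eta^2q^a\le c_0^2$, (5.6) shows that $(Y_i)$ satisfies the covariance inequality in (Q) with weights
$$4C_ac_0^2|i-j|^{-a}.\tag{5.10}$$

The signs $\epsilon_i$ make the coordinates of $Y_i$ and $Y_j$ uncorrelated for $i\ne j$. All the covariances in Definition 2.1 thus come from $(V_i)$, which is independent of $(Y_i)$. Define
$$\mu_h=c_1^2\sum_{l\ge0}(1+l)^{-a}(1+l+h)^{-a}.$$
For $h\ge1$, this lies between $2^{-a}c_1^2h^{-a}$ and $C_ac_1^2h^{-a}$. For $k,k'\le3$,
$$\operatorname{Cov}(V_i^k,V_j^{k'})=\mu_{|i-j|}\Big(\tfrac13\mathbf 1\{k=k'\}-\tfrac19\Big).$$
The sums of the absolute covariances over the first one, two and three coordinates are $\frac29$, $\frac23$ and $\frac43$ times $\mu_{|i-j|}$. In particular, (H1) holds for $c_1$ small.

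Now let $F$ be a 1-Lipschitz function of the first $p\le3$ coordinates of $V_I$. Put $w_t=c_1\sum_{i\in I,\,i\ge t}(1+i-t)^{-a}$, and let $F_1,F_2,F_3$ be the values of $F$ as $T_t$ runs through $1,2,3$. There are three cases.

- If $p=1$, then $F_2=F_3$ and $|F_1-F_3|\le w_t$. The variance over $T_t$ is at most $\frac29w_t^2$.
- If $p=2$, then $F_1$ and $F_2$ are within $w_t$ of $F_3$. The variance is at most $\frac23w_t^2$.
- If $p=3$, the oscillation is at most $2w_t$. The variance is at most $w_t^2$.

By Lemma 4.2, the first one, two and three coordinates of $(V_i)$ satisfy the inequality in (Q) with weights $\frac29\mu_{|i-j|}$, $\frac23\mu_{|i-j|}$ and $\mu_{|i-j|}$. The $W_i$ are independent of each other and of $(V_i)$, so Definition 2.1 holds for $p\le3$.

For $p>3$, conditioning on $(V_i)$ shows that the weights for $(V_i)$ and $(Y_i)$ add. Choose $c_0$ so small that (5.10) is at most $\frac13\mu_{|i-j|}$. The total weight is then at most $\frac43\mu_{|i-j|}$, as Definition 2.1 requires.

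*Step 6: The index cannot be found.* Under $Q_0$, consider the event that $\beta^k_{1-n}=\delta$ and that $\beta_l^k=0$ for all other $l\in[2-3n,n]$. It has probability at least $\gamma^M(1-\gamma)^{4n}\ge\gamma^M/2$. On this event, $p_t^k=p_*$ for $1-n\le t\le n$. Hence the law of $(x_t)_{1-n\le t\le n}$ under $Q_k$ is at most $2\gamma^{-M}$ times its law under $Q_0$.

The event $\Omega=\{\tau(1)\ge1-n\}$ has probability at least $1-e^{-n/q}\ge3/4$. On $\Omega$, the sample is a function of $(x_t)_{1-n\le t\le n}$ and of $(R,W,\epsilon,T)$. The latter is independent of $x$ and has the same law under all the measures. For any estimator $\hat k$ of $k$, (5.5) therefore gives
$$\sum_{k=1}^NQ_k(\hat k=k,\ \Omega)\le2\gamma^{-M}\le N/4.$$
So $Q_k(\hat k\ne k)\ge1/2$ for some $k$.

Given $\tilde r$, let $\hat k$ be the index of a function $r_k$ nearest to it in $L^2(P_Z)$. For $k\ne l$ we have $\|r_k-r_l\|^2=\bar\delta^2/2$. Under $Q_k$, (2.1) gives $\mathcal E(\tilde r)\ge\|\tilde r-r_k\|^2/4$. Thus $\hat k\ne k$ implies
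$$\mathcal E(\tilde r)\ge\bar\delta^2/32\ge2^{-17}\eta^{2\alpha}.$$
This proves the lemma. □

### Proof of Theorem 3.4

For (i), define $\eta$ by $\eta^{\alpha+1/a}=c_0^2\log N/\sqrt{n\log n}$. Since $\log N\le\sqrt n$ and $\alpha+1/a<2$, we have $\eta\le c_0$. Condition (4.2) holds when $\log N\ge4c_0^{-2}\log n$, and Lemma 4.3 gives the result.

For (ii), put $\eta_j=2^{-j}$ and $N_j=\lceil\exp(\eta_j^{-1/s})\rceil$ for $j\ge1$. Use disjoint families of vectors $e_y$ for different $j$, and let
$$\mathcal Z=\bigcup_j\mathcal Z(N_j,\eta_j),\qquad\Theta=\{0\}\cup\bigcup_j\Theta(N_j).$$
Every $\theta\in\Theta(N_j)$ satisfies $d(\theta,0)\le\eta_j$. Hence $0$ and the sets $\Theta(N_j)$ with $\eta_j>\varepsilon$ form an $\varepsilon$-net, which proves (H3).

Take the smallest $j$ with $\eta_j^{\alpha+1/a+1/s}\le c_0/\sqrt{n\log n}$. The right inequality in (4.2) then holds for $(N_j,\eta_j)$, and the other conditions of Lemma 4.3 hold for large $n$. Finally, $\eta_j^{2\alpha}$ is of order $(n\log n)^{-\alpha/(\alpha+1/s+1/a)}$. □

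### Proof of Corollary 3.5

Take $\alpha=A=1$ and $N=\lfloor e^{\sqrt n}\rfloor$, with $\eta$ as in the proof of Theorem 3.4(i). Then $\eta$ is of the order of a negative power of $\log n$.

As functions of the variables $\xi_i$ in the proof of Theorem 3.2, the losses of $r_1,\dots,r_N$ are bounded by 1 and have bounded Lipschitz constants. Suppose that (3.2) held with an exponent $\vartheta<2$. Minimizing the empirical relative risk over $r_1,\dots,r_N$ would then give excess risk $O_{\mathbb P}(n^{(\vartheta-2)/4})$, uniformly over the laws $Q_k$. This contradicts Lemma 4.3. □

## 6. Discussion

### 6.1. Methodological takeaways

The two kinds of complexity are charged differently in Theorem 3.1. The dimension of a linear family, such as the links, enters linearly. The logarithm of the number of families, such as the indices, enters squared.

For a sieve built from $k$ basis functions with coefficients in $\{-1,0,1\}$, the index therefore contributes a term of order $k^2$ to the complexity in (3.3). A union bound based on Chebyshev's inequality would contribute $3^k$.

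### 6.2. Limitations and extensions

The lower bounds are worst-case statements over index sets. The least favorable indices have coefficients in $\{0,1\}$ but large Hilbert norm. We do not know whether the squared entropy is necessary for a Sobolev ellipsoid, and the lower bounds do not cover exponential decay. For $s>2$, our upper bound is dominated by estimation of the link, and we do not claim that its dependence on $a$ is optimal.

The rates hold in probability and, up to a logarithm, in mean. They are not almost complete rates. They concern the estimator (2.2), tuned with knowledge of $\alpha$, $a$ and $s$, and not the cross-validated nearest-neighbor rule of [1]. Adaptive tuning, efficient computation and responses that approach zero are left open.

## 7. Conclusions

For responses bounded away from zero and bounded Hölder links, an infinite-dimensional index with polynomial entropy can be learned at a polynomial rate from quasi-associated data whose covariances decay with any exponent $a>1$. In the worst case, the price is that the entropy of the index set is squared. For $s\le2$ this determines the worst-case minimax exponent, $\alpha/(\alpha+1/s+1/a)$.
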